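# SPARSE AND RANDOM GRAPHS ATTAIN THE WORST CASE FOR SEMIDEFINITE LIFTINGS OF THE MATCHING POLYTOPE

Claude

*Autonomous unpublished manuscript*

#### Abstract

Starting from the non-negativity and degree constraints, the Lovász-Schrijver semidefinite procedure reaches the matching polytope of a graph on $n$ nodes within $\lfloor (n-1)/2\rfloor$ iterations. Stephen and Tunçel showed that cliques need all of them. We prove that exactly this many are needed by a family of graphs of bounded degree and, for odd $n$, by a family of treewidth at most three. The same holds for almost all graphs. For a $D$-regular graph whose nontrivial eigenvalues have absolute value at most $\lambda$, we prove that more than $(1/2-9\lambda/D-9/\sqrt D)n-9$ iterations are needed.

## 1. Introduction

Lovász and Schrijver (1991) asked how many iterations of their semidefinite operator $N_+$ are required to obtain the matching polytope of a graph $G$. Call this number the *rank* $r(G)$. Stephen and Tunçel (1999) proved that the clique on $2\ell+1$ nodes has rank $\ell$, and their argument gives $r(G)\le\lfloor (n-1)/2\rfloor$ for every graph on $n$ nodes. Their lower bound uses the full symmetry of the clique.

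For sparse graphs, the best earlier bounds known to us come from the sum-of-squares degree needed to refute the existence of a perfect matching. A reduction of Buss et al. (2001), combined with Grigoriev (2001), gives special graphs of bounded degree with rank $\Omega(n)$; see Austrin and Risse (2022, Appendix A). Austrin and Risse obtain $\Omega(n/\log n)$ for random regular graphs of large constant degree, and Biswas and Nenadov (2025) extend this to spectral expanders. None of these results determines the rank or its leading constant.

We show that the upper bound is attained exactly, for every $n$, by a graph whose degrees are bounded by a (very large) absolute constant. It follows that almost all graphs attain it. We also attain rank $\ell$ with $2\ell+1$ nodes, $5\ell-2$ edges and treewidth at most three. Finally, $D$-regular graphs with $\lambda/D\to0$ and $D\to\infty$ have rank $(1/2-o(1))n$. Our bounds concern the exact description of the polytope by $N_+$. We make no claim about refutations or about the stronger sum-of-squares hierarchy.

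We certify fractional points by perturbing the moment matrix of the integer points on a facet. This method is due to Au and Tunçel (2025), who used it to construct stable set polytopes of extremal rank. Lemmas 4.1 and 4.2 below adapt their Lemmas 12 and 13. The new work is combinatorial. We must keep the relevant inequalities facet-defining under arbitrary sequences of deletions, and for the exact results we cannot afford to lose a single iteration.

## 2. Matching polytope and blossoms

All graphs are simple, and $[n]:=\{1,\dots,n\}$. For $G=(V,E)$ we use the homogeneous relaxation

$$P(G):=\{x\in\mathbb R^{E\cup\{0\}}: x\ge0,\ x(\delta(v))\le x_0\ \ \forall v\in V\}.$$

For a matching $M$, let $\chi^M$ be its incidence vector, extended by $\chi^M_0=1$. These vectors generate the cone $P_I(G)$. If $|V|=2\ell+1$, then the linear form

$$s_G(x):=\ell x_0-x(E)$$

is nonnegative on $P_I(G)$.

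For an edge $f$, the graph $G-f$ is obtained by deleting $f$, and $G\ominus f$ by deleting both ends of $f$. A subgraph $H$ is *nice* in $G$ if $G-V(H)$ has a perfect matching.

A *blossom* is a 2-connected graph $G$ such that $G-v$ has a perfect matching for every node $v$. Odd cycles are blossoms. A blossom remains one when we add an edge, or a path of odd length with new interior nodes and two distinct old ends.

Pulleyblank and Edmonds (1974) proved that $s_G\ge0$ defines a facet of $P_I(G)$ when $G$ is a blossom. Thus the vectors $\chi^M$ with $|M|=\ell$ span the hyperplane $s_G=0$. We denote their sum by $c_G$.

## 3. Lovász-Schrijver procedure

Let $K\subseteq P(G)$ be a convex cone, and let $e_0$ and $e_f$, $f\in E$, be the unit vectors. The cone $N_+(K)$ consists of the vectors $Ye_0$, where $Y$ is symmetric and positive semidefinite and satisfies

$$Ye_0=\operatorname{Diag}(Y),\qquad Ye_f\in K,\quad Y(e_0-e_f)\in K\quad(f\in E).$$

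We call $Y$ a *certificate*. Every iterate $N_+^k(P(G))$ contains $P_I(G)$, and $r(G)$ is the least $k\ge 0$ for which equality holds.

For $G$ of odd order, let $\rho(G)$ be the least $k\ge 0$ such that $s_G\ge0$ on $N_+^k(P(G))$. Stephen and Tunçel (1999, proof of Theorem 5.1) show that the odd set inequalities on $2\ell+1$ nodes hold after $\ell$ iterations. By the theorem of Edmonds (1965),

$$r(G)\le\lfloor(|V|-1)/2\rfloor.\tag{3.1}$$

We need the following standard fact, of which Lemma 4.1 of Stephen and Tunçel is a special case.

**Lemma 3.1.** *Let $H$ be a subgraph of $G$ and let $A$ be a matching of $G-V(H)$. Let $L$ extend a vector $x\in\mathbb R^{E(H)\cup\{0\}}$ by the value $x_0$ on $A$ and $0$ on the other new edges. Then*

$$x\in N_+^k(P(H))\iff Lx\in N_+^k(P(G)).$$

*In particular, if $H$ has odd order then $r(G)\ge\rho(H)$. If $H$ is also nice, then $\rho(G)\ge\rho(H)$.*

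**Proof.** We use induction on $k$, the case $k=0$ being clear. If $Y$ certifies $x$, then $LYL^T$ certifies $Lx$. Conversely, let $Y$ certify $Lx$. Semidefiniteness gives $Ye_f=Ye_0$ for $f\in A$, and $Ye_f=0$ for $f\notin A\cup E(H)$. Hence $Y=LY'L^T$ for a principal submatrix $Y'$, and $Y'$ certifies $x$.

For the first consequence take $A=\emptyset$. For the second take a perfect matching $A$ of $G-V(H)$, so that $s_G(Lx)=s_H(x)$. ∎

## 4. Construction of fractional points near a facet

A graph is *$k$-hard* if it is a blossom with $\rho\ge k$. Every blossom $G$ is 1-hard. Indeed, take an edge $uv$ and perfect matchings $M$ of $G-u$ and $M'$ of $G-v$. Then $\chi^M+\chi^{M'}+e_{uv}$ lies in $P(G)$ and has $s_G=-1$.

**Lemma 4.1.** *Let $G$ be a blossom, $k\ge1$ and $z\in\mathbb R^{E\cup\{0\}}$. If $s_G(z)\ge0$ or $G$ is $k$-hard, then $c_G+\varepsilon z\in N_+^{k-1}(P(G))$ for all small $\varepsilon>0$.*

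**Proof.** There is $y\in N_+^{k-1}(P(G))$ with $s_G(y)=s_G(z)$, namely a nonnegative multiple of $\chi^\emptyset$ or of a point with $s_G<0$. Then $z-y$ is a linear combination of the summands of $c_G$. So $c_G+\varepsilon(z-y)\in P_I(G)$ for small $\varepsilon$. Now add $\varepsilon y$. ∎

**Lemma 4.2.** *Let $k\ge1$, and let $G$ have $2\ell+1\ge5$ nodes. Suppose that*

*(i) $G-f$ is a blossom for every edge $f$;*

*(ii) for every edge $f$, at least one of $G-f$ and $G\ominus f$ is $k$-hard;*

*(iii) $G\ominus f$ is $k$-hard for some edge $f$.*

*Then $G$ is $(k+1)$-hard.*

**Proof.** By (i), $G$ is a blossom. Let $A$ be the nonempty set of edges $f$ for which $G\ominus f$ is $k$-hard. Define $\alpha$ by $\alpha\ell=|A|(\ell-1)-1/3$, and put

$$Y_0:=\sum_{|M|=\ell}\chi^M(\chi^M)^T,\qquad Y_1:=\alpha\,\chi^\emptyset(\chi^\emptyset)^T-\sum_{f\in A}\chi^{\{f\}}(\chi^{\{f\}})^T.$$

The matrix $Y:=Y_0+\varepsilon Y_1$ is symmetric, and $Ye_0=\operatorname{Diag}(Y)$. Let $s$ be the coefficient vector of $s_G$. Then

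$$s^TY_1e_0=-\tfrac13,\qquad s^TY_1s=\alpha\ell^2-|A|(\ell-1)^2=|A|(\ell-1)-\tfrac{\ell}{3}>0 .$$

The kernel of $Y_0$ is spanned by $s$. For small $\varepsilon>0$, the block of $Y$ on $s^\perp$ is therefore positive definite, and its Schur complement is $\varepsilon\, s^TY_1s/\|s\|^2+O(\varepsilon^2)>0$. Hence $Y$ is positive definite.

We check that $Ye_f$ and $Y(e_0-e_f)$ lie in $N_+^{k-1}(P(G))$ for small $\varepsilon$.

If $f\notin A$, then $Ye_f=Y_0e_f\in P_I(G)$. If $f\in A$, then $Ye_f$ is the extension of $c_{G\ominus f}-\varepsilon\chi^\emptyset$ with $x_f=x_0$, and Lemmas 4.1 and 3.1 apply.

The vector $Y(e_0-e_f)$ is the extension by $x_f=0$ of a vector $c_{G-f}+\varepsilon z$, where $z$ does not depend on $\varepsilon$. If $f\notin A$, then $G-f$ is $k$-hard. If $f\in A$, then $s_{G-f}(z)=-1/3+(\ell-1)>0$. In both cases Lemmas 4.1 and 3.1 apply again.

Thus $Ye_0\in N_+^k(P(G))$, while $s_G(Ye_0)=-\varepsilon/3$. ∎

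**Lemma 4.3.** *Let $h$ be odd and $k\ge1$. A graph obtained from the clique on $h$ nodes by deleting at most $h-1-2k$ edges is $k$-hard.*

**Proof.** At most $h-3$ edges are missing, so two nonadjacent nodes have degree sum at least $h$. By Ore's theorem the graph is Hamiltonian, and hence a blossom. This settles $k=1$. For $k\ge2$, all graphs $G-f$ and $G\ominus f$ satisfy the hypothesis for $k-1$. Apply induction and Lemma 4.2. ∎

It is convenient to work with graphs of even order, so that no unmatched node has to be tracked. For a nonempty graph $H$ of even order, put

$$\sigma(H):=\min_{u\in V(H)}\rho(H-u).$$

Call $H$ *firm* if deleting one node, or three nodes, or one node and one edge always leaves a blossom. A firm graph has at least six nodes and has $\sigma\ge1$. Call a graph of even order *$k$-good* if it has a nonempty nice subgraph $H'$ with $\sigma(H')\ge k$.

**Lemma 4.4.** *Let $H$ be firm and $k\ge1$. Suppose that $H\ominus g$ is $k$-good for some edge $g$, and that for every edge $f$ at least one of $H-f$ and $H\ominus f$ is $k$-good. Then $\sigma(H)\ge k+1$.*

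**Proof.** Let $J$ be a $k$-good graph of the form $H-f$ or $H\ominus f$, with nice subgraph $H'$ as in the definition. We first show that $J-u$ is $k$-hard for every node $u$ of $J$. It is a blossom, since $H$ is firm. By Lemma 3.1, it suffices to find $w\in V(H')$ such that $H'-w$ is nice in $J-u$.

If $u\in V(H')$, take $w=u$. Otherwise choose $v\in V(H')$, a perfect matching $M$ of $J-V(H')$ and a perfect matching $M'$ of $J-u-v$. The component of $u$ in $M\cup M'$ is a path that starts with an edge of $M$. Every node outside $H'$ other than $u$ is covered by both matchings, and no node of $H'$ is covered by $M$. So the path ends at its first node $w$ in $H'$. Switching $M$ along the path shows that $H'-w$ is nice in $J-u$.

Now fix $u\in V(H)$ and put $G:=H-u$. Conditions (i) and (ii) of Lemma 4.2 follow from firmness and the claim just proved. If $u$ is not an end of $g$, then $g$ satisfies (iii). If $g=uv$, then any edge $vw$ of $G$ satisfies (iii), because $G\ominus vw=(H\ominus g)-w$. ∎

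Let $\partial_HX$ be the set of nodes outside $X$ that have a neighbour in $X$.

**Lemma 4.5.** *Let $m\ge1$ be an integer, and let $H$ have even order $h\ge6m$. Suppose that any two disjoint sets of $m$ nodes are joined by an edge, and that $|\partial_HX|\ge5|X|$ whenever $|X|\le m$. Then $H$ is firm.*

**Proof.** We claim that if $H-S$ has $c\ge2$ components, then $|S|\ge c+3$. Let $X$ be the union of all components but a largest one. If $|X|\le m$, then $|S|\ge5(c-1)\ge c+3$.

If $|X|>m$, then the largest component has fewer than $m$ nodes. Some union of components therefore has between $m$ and $2m-2$ nodes, and the other components have fewer than $m$ nodes in total. So $c\le h-|S|\le3m-3$, and $|S|\ge3m+3$. This proves the claim.

In particular $H$ is 5-connected, so each graph $G$ in the definition of firmness is 2-connected. Moreover, $G-S$ has at most $|S|$ components for every nonempty $S$. For $|S|=1$ this is 2-connectivity. For $|S|\ge2$ it follows from the claim, since deleting an edge adds at most one component.

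Hence $G-v-S$ has at most $|S|+1$ odd components for every node $v$ and every $S\subseteq V(G-v)$. By parity it has at most $|S|$. Tutte's theorem gives a perfect matching of $G-v$. ∎

## 5. Construction of sparse graphs of high rank

We begin with graphs of small treewidth. Take a triangle $z_1z_2z_3$. For $j=1,\dots,q$, add nodes $a_j,b_j$ and the five edges

$$a_jb_j,\quad a_jz_1,\quad a_jz_2,\quad b_jz_1,\quad b_jz_3 .$$

For a set $F$ of edges of the triangle, let $B(q,F)$ be this graph with $F$ deleted.

**Lemma 5.1.** *If $q\ge|F|$, then $B(q,F)$ is $(q+1-|F|)$-hard.*

**Proof.** We first check that these graphs are blossoms. For $q=0$ we have a triangle. The graph $B(1,\emptyset)$ is a wheel on five nodes, which stays Hamiltonian after the deletion of any one edge. For $q\ge2$ and $i\ne j$, start with the 7-cycle $z_2a_jz_1b_jz_3b_ia_i$ and add the paths $z_2a_pb_pz_3$ for $p\ne i,j$. This spanning blossom avoids $a_jb_j$ and the edges of the triangle.

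We use induction on $k:=q-|F|$. The case $k=0$ is done. Let $k\ge1$, and let $f$ be an edge of $G:=B(q,F)$.

- If $f$ is in the triangle, then $G-f=B(q,F\cup\{f\})$ is $k$-hard.
- If $f=a_jb_j$, then $G\ominus f\cong B(q-1,F)$ is $k$-hard. Also $G-f$ is a blossom, by the first paragraph.
- If $f$ is another edge at $a_j$ or $b_j$, then $G-f$ arises from a copy of $B(q-1,F)$ by adding a path of length three with distinct ends, and one more edge. So $G-f$ is a blossom. The copy is nice in it, so $G-f$ is $k$-hard.

Lemma 4.2 completes the induction. ∎

The remaining arguments use a process that deletes nodes and edges from a graph $H$ while maintaining a perfect matching $M$ of it. An edge is *erased* if it is deleted while its ends are kept. To *discard* a set $X$ is to delete its nodes and their mates under $M$. To *prune with bound $m$* is to discard, one at a time and for as long as possible, nonempty sets $X$ with

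$$|X|\le m,\qquad|\partial_HX|<5|X|.$$

Pruning leaves a nice subgraph.

At any moment, let $U$ be the union of the sets $X$ discarded so far, without adding their mates. Let $T$ be the union of the sets $\partial_HX$, each taken just before $X$ was discarded. Then $|T|\le5|U|$, and

$$\text{every initial edge from }U\text{ to a surviving node outside }T\text{ has been erased.}\tag{5.1}$$

**Lemma 5.2.** *Let $G$ have $n$ nodes and let $m\ge1$ be an integer. If any two disjoint sets of $m$ nodes are joined by at least $n/2$ edges, then $r(G)>n/2-9m$.*

**Proof.** We may assume that $k:=\lfloor n/2-9m\rfloor\ge0$. A maximal matching $M$ misses fewer than $2m$ nodes. Start with the subgraph induced on the nodes covered by $M$, and prune it with bound $m$.

A *move* selects an edge $f$ of the current graph $H$. It replaces $H$ by $H-f$ if $f\notin M$ and by $H\ominus f$ if $f\in M$, and then prunes. Consider any sequence of at most $k$ moves.

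Suppose that $|U|$ reaches $m$. At the first such moment we have $|U|<2m$ and $|T|<10m$, and more than $n-2m-2k-4m\ge12m$ nodes survive. At least $m$ survivors lie outside $T$, so (5.1) gives at least $n/2>k$ erased edges. This is impossible.

Hence $|U|<m$ throughout. Each pruned graph has more than $14m$ nodes, and any two disjoint $m$-sets in it are still joined. By Lemma 4.5 it is firm. Downward induction with Lemma 4.4 shows that each graph reached after $i\le k$ moves has $\sigma\ge k+1-i$. Taking $i=0$ and using Lemma 3.1, we get $r(G)\ge k+1$. ∎

To remove the loss of $9m$, we construct a graph that expands at every scale. We use the expander mixing lemma (Alon and Chung 1988). It states that in a $D$-regular graph on $n$ nodes whose nontrivial eigenvalues have absolute value at most $\lambda$, the number $e(X,X')$ of adjacent pairs in $X\times X'$ satisfies

$$\bigl|e(X,X')-D|X||X'|/n\bigr|\le\lambda\sqrt{|X||X'|}.\tag{5.2}$$

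Put $\kappa:=2^{16}$. In a graph on the positive integers, a *quad* is a set $\{4j-3,\dots,4j\}$. A node $y$ is a *lower neighbour* of $X$ if it is adjacent to some $x\in X$ with $y\le x-4$.

**Lemma 5.3.** *There is a graph $\Gamma$ of bounded degree on the positive integers with the following properties.*

*(i) Every quad is a clique, and so is $[70000]$.*

*(ii) For every positive integer $b$, disjoint sets $X,X'\subseteq[b]$ with at least $b/(2\kappa)$ nodes each are joined by at least $\min\{|X||X'|,\,b\}$ edges.*

*(iii) A finite nonempty set $X$ with $\min X>\kappa|X|$ has at least $520|X|$ lower neighbours.*

**Proof.** Bilu and Linial (2006) proved that every $D$-regular graph has a 2-lift whose new eigenvalues are $O(\sqrt{D\log^3D})$ in absolute value. Put $\theta:=1/(16\kappa)$, fix a sufficiently large $D=2^a-1\ge64\kappa^2$, and repeatedly lift the clique on $2^a$ nodes. For each $j\ge a$ this gives a $D$-regular graph $R_j$ on the residues modulo $2^j$, with nontrivial eigenvalues at most $\theta D$ in absolute value.

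Let $I_j$ be the set of integers in $(2^j,8\kappa2^j]$. Form $R_j^*$ on $I_j$ by joining two integers when their residues are adjacent in $R_j$. Its adjacency matrix is the tensor product of that of $R_j$ with an all-ones matrix of order $8\kappa-1$. So $R_j^*$ is regular of degree $D^*:=(8\kappa-1)D$, with nontrivial eigenvalues at most $\theta D^*$ in absolute value.

Let $\Gamma$ be the union of all $R_j^*$, the cliques on the quads, and the clique on $[b_0]$, where $b_0:=8\kappa2^a$. Each integer lies in at most 19 of the sets $I_j$, so the degrees are bounded. Property (i) is clear.

For (ii) we may assume $b>b_0$. Choose $j$ with $4\kappa2^j<b\le8\kappa2^j$. Then $|I_j|<2b$, and $I_j$ misses fewer than $b/(4\kappa)$ nodes of $[b]$. Hence $g:=\sqrt{|X\cap I_j||X'\cap I_j|}\ge b/(4\kappa)$. By (5.2), the number of edges between $X$ and $X'$ is at least

$$D^*g\Bigl(\frac g{2b}-\theta\Bigr)\ge\frac{D^*b}{64\kappa^2}\ge b .$$

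For (iii), a node $x\in X\cap[b_0]$ alone has $x-4\ge520|X|$ lower neighbours. If there is no such node, then the sets $X_j:=X\cap(2^{j+2},2^{j+3}]$, $j\ge a$, partition $X$.

Let $X_j$ be nonempty and let $A$ be its set of residues modulo $2^j$. Then $|X_j|/4\le|A|\le|X|<2^{j-13}$. Let $A'$ be the set of all nodes of $R_j$ adjacent to $A$. If $|A'|<2080|A|$, then (5.2) gives the contradiction

$$D|A|=e(A,A')\le D|A|\,(2080/2^{13}+46\theta)<D|A|.$$

So $X_j$ has at least $520|X_j|$ lower neighbours in $(2^j,2^{j+1}]$. These intervals are disjoint, and (iii) follows. ∎

Let $\Gamma_n$ be the subgraph induced on $[n]$. The idea of the next proof is that erasing an edge uses up an iteration but no nodes, and that this saving pays for all the pruning.

**Lemma 5.4.** *For every even $n\ge4$, we have $\sigma(\Gamma_n)\ge n/2-1$.*

**Proof.** Call a matching *local* if each of its edges lies inside a quad. We maintain a graph $H$ with a local perfect matching $M$, starting from $\Gamma_n$ and the edges $\{2j-1,2j\}$. There are two kinds of moves.

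- A *query* selects an edge $f$ of $H$. If $H-f$ has a local perfect matching, we erase $f$ and take such a matching as $M$. Otherwise $f\in M$, and we pass to $H\ominus f$.
- A *top move* passes to $H\ominus g$, where $g\in M$ lies in the highest quad that meets $H$.

We prune at the start and after each move. The bound is $m=\lfloor h/50\rfloor$, where $h$ is the current order of $H$, updated after each discard.

Consider any sequence of $i\le n/2-2$ moves. Put $k:=n/2-1-i\ge1$, and let $t$ be the number of erased edges. At every moment,

$$h\ge n-2(i-t)-2|U|=2k+2+2t-2|U|.\tag{5.3}$$

Let $Z$ be the union of the quads that contain an erased edge or a node of $U$. Then $|Z|\le4(t+|U|)$. Moreover,

$$\text{if }x\text{ survives, }y\le x-4\text{ and }y\notin Z,\text{ then }y\text{ survives.}\tag{5.4}$$

To see this, note that the quad of $y$ is lower than that of $x$. It was therefore present initially, and no top move has touched it. No discard has touched it, since it misses $U$ and $M$ is local. The first query at an edge inside it would have erased that edge, since a 4-clique minus an edge has a perfect matching. As $y\notin Z$, there was no such query. This proves (5.4).

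*We claim that $|U|\le t/50$ at all times.* Suppose that this first fails when a set is discarded from a graph of order $h$. Applying (5.3) just before that discard gives $h>1.9t$. Just after it, $u:=|U|$ satisfies

$$t<50u,\qquad u\le\frac t{50}+\frac h{50}\le\frac h{25},\qquad|Z\cup T|\le4t+9u<209u .$$

Let $y\notin Z\cup T$ be adjacent in $\Gamma$ to some $x\in U$ with $y\le x-4$. By (5.4), $y$ was present just before $x$ was discarded. Since $y\notin U\cup T$, the edge $xy$ had been erased. Thus $U$ has fewer than $209u+t<259u$ lower neighbours. Lemma 5.3(iii) now shows that $|U\setminus[\kappa u]|<u/2$. So $X:=U\cap[\kappa u]$ has more than $u/2$ nodes.

The number of survivors outside $T$ is at least $h-7u\ge18h/25>\max\{t,u\}$. Let $X'$ consist of the $\max\{t+1,u\}$ smallest of them, so that $|X'|\le50u$. By (5.4), every $y\le\max X'-4$ lies in $X'\cup Z\cup T$. Hence $\max X'\le259u+4\le\kappa u$.

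By Lemma 5.3(ii) with $b=\kappa u$, the sets $X$ and $X'$ are joined in $\Gamma_n$ by at least $\min\{|X'|,\kappa u\}>t$ edges. By (5.1) all of these edges have been erased. This contradiction proves the claim.

The claim and (5.3) give $h\ge2k+2+t$ and $|Z|\le5t$. By (5.4), the largest survivor is at most $h+|Z|+4$. Therefore

$$t\le h-2-2k,\qquad V(H)\subseteq[7h].\tag{5.5}$$

We finish by proving, by induction on $k$, that every pruned graph $H$ reached in this way has $\sigma(H)\ge k$.

If $h\le10^4$, then $V(H)\subseteq[70000]$. Each $H-v$ is then a clique on $h-1$ nodes with at most $t$ edges deleted. By (5.5) and Lemma 4.3 it is $k$-hard.

If $h>10^4$, then $m\ge h/100$. By Lemma 5.3(ii) with $b=7h$, two disjoint $m$-sets in $H$ are joined in $\Gamma$ by at least $\min\{m^2,7h\}>h>t$ edges, so they are joined in $H$. By Lemma 4.5, $H$ is firm. This suffices for $k=1$. For $k\ge2$, the induction hypothesis applies after one more move, and the queries and a top move supply the hypotheses of Lemma 4.4 for $k-1$.

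Taking $i=0$, we obtain a nice subgraph $H$ of $\Gamma_n$ with $\sigma(H)\ge n/2-1$. Here $t=0$, so the claim gives $U=\emptyset$ and $H=\Gamma_n$. ∎

## 6. Analysis of the procedure for sparse and random graphs

**Theorem 6.1.** *There are absolute constants $\Delta$ and $c>0$ for which the following hold.*

*(a) For every $n\ge3$, the graph $\Gamma_n$ has maximum degree at most $\Delta$, and*

$$r(\Gamma_n)=\lfloor(n-1)/2\rfloor .$$

*(b) For every $\ell\ge1$, there is a graph with $2\ell+1$ nodes, $5\ell-2$ edges, treewidth at most three and rank $\ell$.*

*(c) Every graph on $n\ge 3$ nodes with minimum degree at least $(1-c)n$ has rank $\lfloor(n-1)/2\rfloor$. If $p\ge n^{-c}$, then so does the random graph $G(n,p)$, with probability tending to one.*

*(d) If $G$ is $D$-regular on $n$ nodes, $D\ge1$, and its nontrivial eigenvalues have absolute value at most $\lambda$, then*

$$r(G)>\Bigl(\frac12-\frac{9\lambda}D-\frac9{\sqrt D}\Bigr)n-9 .$$

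**Proof.** The upper bounds are given by (3.1).

(a) Let $\ell:=\lfloor(n-1)/2\rfloor$. Lemmas 3.1 and 5.4 give

$$r(\Gamma_n)\ge\rho(\Gamma_{2\ell+1})\ge\sigma(\Gamma_{2\ell+2})\ge\ell .$$

(b) Apply Lemma 5.1 to $B(\ell-1,\emptyset)$. The sets $\{z_1,z_2,z_3\}$, $\{z_1,z_2,z_3,a_j\}$ and $\{z_1,z_3,a_j,b_j\}$ are the bags of a tree decomposition.

(c) By Lemma 3.1 and the proof of (a), it suffices to find a copy of $\Gamma_n$ in the graph. Take $c:=1/(2\Delta)$.

Sauer and Spencer (1978) proved that two graphs on $n$ nodes can be placed edge-disjointly on the same node set if the product of their maximum degrees is less than $n/2$. Applied to $\Gamma_n$ and the complement of the given graph, this proves the first statement.

Alon and Füredi (1992) proved that a given graph on $n$ nodes with maximum degree at most $\Delta$ is contained in $G(n,p)$ with probability tending to one if $p\ge C_\Delta(\log n/n)^{1/\Delta}$, where $C_\Delta$ depends only on $\Delta$. This proves the second.

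(d) Put $m:=\lceil n(\lambda/D+1/\sqrt D)\rceil$. By (5.2), two disjoint $m$-sets are joined by at least $m(Dm/n-\lambda)\ge n$ edges. Apply Lemma 5.2. ∎

For fixed $D\ge3$, a random $D$-regular graph has $\lambda\le2\sqrt D$ with probability tending to one (Friedman 2008). By (d), its rank then exceeds $(1/2-27/\sqrt D)n-9$.

The theorem also bounds the worst case in terms of the dimension $d=|E|$. Lipták and Tunçel (2003, Theorem 39) proved that $\lfloor d/3\rfloor$ iterations suffice for the edge relaxation of the stable set polytope of any graph on $d$ nodes. For the line graph of $G$, that relaxation contains $P(G)$ and has the same integer hull. Combining this with (b), padded by isolated edges, we obtain

$$\Bigl\lfloor\frac{d+2}5\Bigr\rfloor\le\max_{|E(G)|=d}r(G)\le\Bigl\lfloor\frac d3\Bigr\rfloor .$$

By comparison, cliques have rank about $\sqrt{d/2}$. We do not know the correct constant between $1/5$ and $1/3$.
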